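# Flow Embedding of k-Cliques and a Higher-Order Max-Flow Min-Cut Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Leighton–Rao theorem says that, up to a factor $O(\log n)$, a graph either has a sparse cut or can route a clique on its vertices. We prove the analogue for every number of clusters. For all $k$ and $\theta$, either a graph has $k+1$ disjoint sets of sparsity at most $3\theta$, or its vertex weight can be split into $k$ clusters whose normalized cliques can be routed simultaneously with congestion $O(\log n)/\theta$. No extra clusters are needed, and the factor does not depend on $k$. It is best possible for every $k\le n/2$. For graphs that exclude a fixed minor it improves to $O(\log\log k)$.

One of the two outcomes can be found in expected polynomial time. In unweighted graphs with $\theta\le1$, the clusters can be taken to form an ordinary partition. As an application, we recover a hidden partition whose internal and external expansion differ by a factor of order $\log n$, with no assumption on $k$ or on eigenvalues.

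## 1 Introduction

There are two classical ways to certify that a graph has no sparse cut. Cheeger's inequality uses an eigenvalue and loses a square root. The theorem of Leighton and Rao [13] uses a multicommodity flow and loses a factor $O(\log n)$. Clustering usually involves more than two pieces, and the higher-order Cheeger inequalities extend the first certificate to that setting. In this paper we extend the second.

The form of the certificate comes from Awasthi, Charikar, Krishnaswamy and Sinop [2]. They look for a $k$-partition such that the Laplacian of the graph dominates a multiple of the Laplacian of the normalized cliques on its parts. In their objective a cluster may be held together by edges outside it. We keep this feature, and ask that the cliques be embedded by a flow.

Formally, let $G$ have edge capacities $c$ and vertex weights $\mu$. Let $\rho_{k+1}$ be the least $\theta$ for which $G$ has $k+1$ disjoint nonempty sets of sparsity at most $\theta$. Let $F_k$ be the largest multiple of a union of $k$ normalized cliques that $G$ can route, where the cliques share out the weight $\mu$ (see Sections 2 and 3 for definitions). We prove
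$$\frac{\rho_{k+1}}{O(\log n)}\;\le\;F_k\;\le\;\rho_{k+1}\qquad\text{for all }1\le k<n .$$
The case $k=1$ is the Leighton–Rao theorem.

The result has two other readings. If each cluster is given the capacity that its own flow uses, then $G$ contains a sum of $k$ weighted flow expanders. Dually, there is a single clustering whose $k$-median cost in *every* metric $d$ is at most $O(\log n/\rho_{k+1})\sum_e c_e\,d(e)$.

Two separate losses are unavoidable. Passing from $k+1$ sparse sets to $k$ clusters costs $\Theta(\log k)$ even if only cuts are compared (Section 6.2). Passing from cuts to flows costs $\Theta(\log n)$. Cutting recursively and then applying Leighton–Rao to each piece multiplies the two. Our theorem shows that they only add.

The proof avoids making each piece a flow expander. A piece that contains $p$ disjoint sparse sets is allowed to use $p$ clusters. If the piece cannot be cut cheaply into about $\sqrt p$ parts, it routes a *distribution* over clusterings with $O(\sqrt p)$ clusters (Section 4). Sampling turns this distribution into one clustering, at the price of squaring the number of clusters, which the piece can afford (Section 5). If the piece can be cut cheaply, the number of sparse sets we know grows from $p$ to $p^{3/2}$. This happens only $O(\log\log k)$ times, and the costs form a geometric series (Section 3.2).

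Section 6 gives matching lower bounds and the rounding to an ordinary partition. Section 7 gives the application to well separated graphs.

### 1.1 Related Work

Higher-order Cheeger inequalities were proved in [12, 16]. Li [14] recently obtained the sharp form $\rho_k=O(\sqrt{\lambda_k\log(k+1)})$, and reports an independent proof by Lau. Because of the square root, these results do not determine $\rho_k$ within a polylogarithmic factor. Louis and Makarychev [15] round a semidefinite program to obtain $(1-\varepsilon)k$ sets within a factor $O_\varepsilon(\sqrt{\log n\log k})$ of the best $k$. Sinop [21] rounds subspaces to partitions in spectral norm.

The closest structural result is due to Oveis Gharan and Trevisan [17]. They partition any graph into at most $k$ induced subgraphs of conductance $\Omega(\rho_{k+1}/k^2)$. Routing inside those subgraphs therefore loses a factor polynomial in $k$. We know of no earlier proof of the inequality displayed above for unbounded $k$.

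### 1.2 Flows and expander decompositions

Räcke's hierarchical decompositions [18] and the well-linked decompositions of Chekuri, Khanna and Shepherd [6] produce routable clusters with polylogarithmic loss. Bansal, Jambulapati and Saranurak [3] reduced the overhead of flow-expander decomposition to $\log^{1+o(1)}n$, and Anand [1] reduced it to $O(\log n\log\log n)$. These decompositions control the number of deleted edges, whereas we control the number of clusters. Our theorem does not remove the $\log\log n$ from their problem.

Several of our tools are known.

- Flows on a distribution over large subsets, and the spreading metrics dual to them, appear in [7, 10].
- Our construction of a distribution by duality follows Section 5 of [2] and Carr and Vempala [5].
- Lemma 2.1(ii) is the boundary inequality of [14, Section 3], credited there to Lau.
- The deletion procedure in Section 5.2 adapts the trimming of Saranurak and Wang [20].
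- Joining two vertices through their common neighbors is the usual last step of dependent random choice [9].

The new ingredients are the quadratic derandomization and the induction that pays for it with sparse sets.

## 2 Preliminaries

### 2.1 Graphs

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with capacities $c_e>0$ and weights $\mu(v)>0$. For a function $a$ on $V$, write $a(S)=\sum_{v\in S}a(v)$. For disjoint $S,U$, let $c(S,U)$ be the capacity between them. Put
$$\partial(S)=c(S,V\setminus S),\qquad \phi(S)=\frac{\partial(S)}{\mu(S)},\qquad \rho_k=\min_{S_1,\dots,S_k}\max_i\phi(S_i),$$
where the minimum is over disjoint nonempty sets. The *sparsity* $\phi$ is always measured in $G$, and only for nonempty sets.

A nonempty set $S$ is *tight* if none of its subsets has smaller sparsity. The *crossing capacity* of a partition of $S$ is the total capacity of the edges joining different cells.

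**Lemma 2.1.**

*(i) Every nonempty set contains a tight set of no larger sparsity, which can be found in polynomial time.*

*(ii) If $S$ is tight and $\emptyset\ne U\subseteq S$, then $\phi(U)\le\phi(S)+2c(U,S\setminus U)/\mu(U)$.*

*(iii) If a partition of a tight set $S$ has crossing capacity $x$, then its cells of sparsity more than $\phi(S)+\delta$ have total weight at most $4x/\delta$.*

*Proof.* For (i), take a subset of least sparsity. Finding one is a parametric minimum cut problem.

For (ii), combine $\partial(U)+\partial(S\setminus U)=\partial(S)+2c(U,S\setminus U)$ with $\partial(S\setminus U)\ge\phi(S)\mu(S\setminus U)$.

For (iii), each such cell $U$ has $\delta\mu(U)<2c(U,S\setminus U)$ by (ii). The sum of $c(U,S\setminus U)$ over all cells is $2x$. □

### 2.2 Flows

A *demand* is a function $D:V\times V\to\mathbb R_{\ge0}$. It *routes with congestion $T$* if one can simultaneously send $D(x,y)$ units from $x$ to $y$ for all ordered pairs, with load at most $Tc_e$ on each edge $e$. Demand from a vertex to itself uses the trivial path.

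The *normalized clique* of $a:V\to\mathbb R_{\ge0}$ is the demand
$$K_a(x,y)=\frac{a(x)a(y)}{a(V)},$$
with $K_0=0$. Note that $\sum_yK_a(x,y)=a(x)$ and $K_{ta}=tK_a$. The demand that crosses a cut $(U,V\setminus U)$ is
$$\frac{2a(U)\,a(V\setminus U)}{a(V)}\;\ge\;\min\{a(U),\,a(V\setminus U)\}.\tag{1}$$

### 2.3 Partitions

A *length function* on $S$ assigns lengths $\ell_e\ge0$ to the edges of $G[S]$, with $\sum_ec_e\ell_e\le1$. Distances and diameters refer to shortest paths in $G[S]$.

For $\beta\ge1$, call $G$ *$\beta$-decomposable* if for every $S$, every length function on $S$ and every $\Delta>0$, there is a partition of $S$ into cells of diameter at most $\Delta$ with crossing capacity at most $\beta/\Delta$.

**Lemma 2.2** (Călinescu, Karloff and Rabani [4]). *Fix a length function on $S$, a nonempty $Z\subseteq S$ and $\Delta>0$. In expected polynomial time one can partition $S$ into cells of diameter at most $4\Delta$ and one remainder cell, with crossing capacity at most $2(1+\ln|Z|)/\Delta$. The remainder contains no vertex within distance $\Delta$ of $Z$.*

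*Proof.* Choose $R$ uniformly in $[\Delta,2\Delta]$ and order $Z$ at random. Assign each vertex to the first point of $Z$ within distance $R$, if there is one.

Fix an edge $e$ and rank $Z$ by distance to the nearer endpoint of $e$. If $e$ crosses, then the first point whose ball meets $e$ captures exactly one endpoint. For this point to have rank $i$, the radius must lie in an interval of length at most $\ell_e$, and the point must precede all points of smaller rank. So $e$ crosses with probability at most $\sum_i\ell_e/(i\Delta)$. By Markov's inequality, each trial succeeds with probability at least $1/2$. □

Taking $Z=S$ shows that every graph is $8\lceil1+\ln n\rceil$-decomposable. We also use the theorem of Klein, Plotkin and Rao [11] (see also [8]). It states that graphs excluding a fixed minor are $O(1)$-decomposable, and that the partitions can be found in polynomial time.

## 3 Flow Embedding of k-Cliques

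A *fractional $k$-partition* is a list of nonnegative functions with $\mu_1+\dots+\mu_k=\mu$. Its *value* is the largest $\lambda$ for which $\lambda\sum_iK_{\mu_i}$ routes with congestion $1$. Let $F_k$ be the supremum of these values.

**Theorem 3.1.** *For every graph and every $1\le k<n$,*
$$\frac{\rho_{k+1}}{O(\log n)}\le F_k\le\rho_{k+1}.$$
*Given $\theta>0$, an algorithm running in expected polynomial time returns either $k+1$ disjoint sets of sparsity at most $3\theta$, or a fractional $k$-partition of value at least $\theta/O(\log n)$ together with its flow.*

*If $G$ is $\beta$-decomposable, then $\log n$ may be replaced by*
$$\min\{\beta+\log(k+1),\ \beta\log\log(4k)\}.$$
*The algorithm attains this bound when it is given a routine for the decompositions.*

A positive $\rho_{k+1}$ lies between $\min_ec_e/\mu(V)$ and $\sum_ec_e/\min_v\mu(v)$. Trying polynomially many powers of two for $\theta$ therefore yields a fractional $k$-partition of value at least $\rho_{k+1}/O(\log n)$.

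### 3.1 Necessary and Sufficient Conditions

**Lemma 3.2.** $F_k\le\rho_{k+1}$.

*Proof.* Take $k+1$ disjoint nonempty sets and a fractional $k$-partition of value $\lambda$. Each $\mu_i$ has more than half of its weight in at most one of the sets. So one set $S$ has $\mu_i(S)\le\mu_i(V)/2$ for all $i$. By (1), the demand crossing its boundary is at least $\mu(S)$. Hence $\lambda\mu(S)\le\partial(S)$. □

For the other direction, we describe pieces that can absorb their own weight and everything entering through their boundary. Fix a number $\Lambda\ge1$.

**Definition 3.3.** *A nonempty set $S$ is $p$-anchored if there are nonnegative functions $a_1,\dots,a_p$ supported on $S$, with sum $a$, such that:*

*(A1) $\sum_iK_{a_i}$ routes in $G[S]$ with congestion $\Lambda$.*

*(A2) Every $U\subseteq S$ satisfies $\mu(U)+c(U,V\setminus S)\le a(U)+\Lambda\,c(U,S\setminus U)$.*

**Lemma 3.4.** *Let $\mathcal S$ be a family of disjoint sets, where each $S\in\mathcal S$ is $p_S$-anchored and $\sum_Sp_S\le k$. Suppose every nonempty subset of $R=V\setminus\bigcup\mathcal S$ has sparsity more than $1$.*

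*Then there are a fractional $k$-partition $(\mu_i)$ and probability vectors $(\sigma_i)$ such that the demand $\sum_i\mu_i(v)\sigma_i(y)$ routes with congestion $2\Lambda$. Consequently $\sum_iK_{\mu_i}$ routes with congestion $4\Lambda$.*

*Proof.* List the nonzero functions of all the anchored sets as $a_1,a_2,\dots$. There are at most $k$ of them. Let $a$ be their sum, and put $\sigma_i=a_i/a_i(V)$.

For $U\subseteq V$, the assumption on $R$ gives
$$\mu(U\cap R)\le\partial(U\cap R)\le c(U\cap R,V\setminus U)+\sum_{S\in\mathcal S}c(U\cap S,V\setminus S).$$
Add $\sum_S\mu(U\cap S)$ to both sides and apply (A2) to each $U\cap S$. This gives
$$\mu(U)\le a(U)+c(U\cap R,V\setminus U)+\Lambda\sum_{S\in\mathcal S}c(U\cap S,S\setminus U)\le a(U)+\Lambda\,\partial(U).$$
By the single-commodity max-flow min-cut theorem, there is a flow of congestion $\Lambda$ in which each $v$ sends $\mu(v)$ units and each $x$ receives at most $a(x)$.

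Decompose this flow into paths. Divide each path ending at $x$ among the indices $i$ in proportion to $a_i(x)$. Let $\mu_i(v)$ be the amount with index $i$ that starts at $v$. Unused indices get $\mu_i=0$ and an arbitrary $\sigma_i$.

At most $a_i(x)$ units with index $i$ arrive at $x$. Forward them to destinations distributed as $\sigma_i$. This second stage is a demand bounded by $\sum_iK_{a_i}$. It routes with congestion $\Lambda$, by (A1) and the disjointness of the anchored sets. This proves the first claim.

For the second, send $K_{\mu_i}(v,w)$ from $v$ to an intermediate vertex $y$ distributed as $\sigma_i$, and then backwards along the flow from $w$ to $y$. This uses the first routing exactly twice. □

### 3.2 Main Algorithm

Divide all capacities by $\theta$, so that $\theta=1$. Call a set *sparse* if its sparsity is at most $3$. A *core* is a set that, for some $p\ge1$, is $p$-anchored and contains $p$ disjoint sparse sets.

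Let $G$ be $\beta$-decomposable. Define
$$t_0=0,\qquad t_{j+1}=t_j+\lfloor t_j/2\rfloor+1,\qquad p_j=2^{t_j},\qquad m_j=p_{j+1}/p_j .$$
Then $m_j^2\le4p_j$. Let $J$ be the first index with $p_J>k$, and put
$$\beta_j=\min\{\beta,4t_{j+1}\},\qquad B=\beta+\sum_{j<J}\beta_j,\qquad\delta_j=\frac{\beta_j}{B},\qquad r_j=2-\sum_{i<j}\delta_i .$$
Thus $1\le r_j\le2$ for $j\le J$. Since $t_1=1$, $t_{j+1}\ge\frac32t_j$ and $t_J\le\frac32\log_2k+1$, we have $\sum_{j\le J}t_j\le3t_J$ and $J=O(\log\log(4k))$. Hence
$$B=O\big(\min\{\beta+\log(k+1),\ \beta\log\log(4k)\}\big).\tag{2}$$
In particular, we may take $B=O(\log n)$ in every graph.

Finally, fix the following values, which we have not tried to optimize:
$$\gamma=2^{-23},\qquad A=12/\gamma,\qquad T=80B,\qquad\Lambda=4AT+1=O(B).$$

The next lemma is proved in Sections 4 and 5.

**Lemma 3.5.** *Let $0\le j<J$, and let $S$ be tight with $\phi(S)\le2$. In expected polynomial time one can find one of the following:*

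*(a) $p_{j+1}$ disjoint sparse subsets of $S$;*

*(b) $m_j$ disjoint subsets of $S$, each of sparsity at most $\phi(S)+\delta_j$;*

*(c) a $p_j$-anchored subset $S'$ of $S$ with $\phi(S')\le\phi(S)+\delta_j$.*

It drives the following recursion.

**Procedure** Grow$(\Omega,j)$.

**Input.** An index $0\le j\le J$ and a set $\Omega$ with $\phi(\Omega)\le r_j$.

**Output.** A core inside $\Omega$, or $p_j$ disjoint sparse subsets of $\Omega$.

1. If $j=0$, return $\Omega$ as one sparse set.
2. Choose a tight $S\subseteq\Omega$ with $\phi(S)\le r_j$. Apply Lemma 3.5 with index $j-1$.
3. In case (a), return the sets found.
4. In case (b), call Grow with index $j-1$ on each of the $m_{j-1}$ sets. If some call returns a core, return it. Otherwise return all $m_{j-1}p_{j-1}=p_j$ sparse sets.
5. In case (c), call Grow$(S',j-1)$. If it returns a core, return that core. Otherwise $S'$ contains $p_{j-1}$ disjoint sparse sets, so return $S'$ as a core.

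*Proof of Theorem 3.1.* The recursive calls have valid inputs because $r_j+\delta_{j-1}=r_{j-1}$. The output is correct by induction on $j$. Calls with the same index receive disjoint sets, so there are at most $n(J+1)$ calls.

Start with $R=V$. While $R$ contains a set $\Omega$ with $\phi(\Omega)\le1$, run Grow$(\Omega,J)$. If it returns $p_J>k$ sparse sets, output $k+1$ of them and stop. Otherwise remove the returned core from $R$. There are at most $n$ rounds.

At the end the cores are disjoint, and so are all the sparse sets recorded inside them. If there are more than $k$ of these sets, output $k+1$ of them. Otherwise Lemma 3.4 gives a fractional $k$-partition whose value in the original capacities is at least $\theta/(4\Lambda)$.

This last outcome is forced whenever $3\theta<\rho_{k+1}$. Hence $F_k\ge\rho_{k+1}/(12\Lambda)$. Equation (2) and Lemma 3.2 complete the proof. □

## 4 Embedding a Distribution of Partitions

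In this section and the next, fix $S$ and $j$ as in Lemma 3.5. Write $M=\mu(S)$, $p=p_j$ and $m=m_j$.

A family $\mathcal C$ of disjoint subsets of $S$ is *heavy* if:

- it has fewer than $m$ members;
- each member has weight at least $M/(4m)$;
- its total weight is at least $M/4$.

Its demand is $D_{\mathcal C}=\sum_{C\in\mathcal C}K_{\mu|_C}$, where $\mu|_C$ equals $\mu$ on $C$ and zero elsewhere.

**Lemma 4.1.** *Given a length function $\ell$ on $S$, one can find outcome (a), outcome (b), or a heavy family $\mathcal C$ together with a routing of $D_{\mathcal C}$ in $G[S]$ whose loads $g_e$ satisfy $\sum_e\ell_eg_e\le64B$.*

*Proof.* Put $\Delta=16B/M$. Partition $S$ into cells of diameter at most $\Delta$, with crossing capacity at most $\beta/\Delta\le M/16$. By Lemma 2.1(iii) with $\delta=1$, the cells that are not sparse weigh at most $M/4$. If at least $p_{j+1}$ cells are sparse, we have outcome (a).

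Suppose there are fewer. If $\beta_j=\beta$, keep this partition and let the remainder be empty. Otherwise choose one vertex from each sparse cell to form $Z$, and replace the partition by the one from Lemma 2.2. Its remainder avoids all the old sparse cells, and $2(1+\ln|Z|)\le4t_{j+1}=\beta_j$.

In both cases we have a partition with three properties:

- the remainder weighs at most $M/4$;
- every other cell has diameter at most $4\Delta$;
- the crossing capacity is at most $\beta_j/\Delta=\delta_jM/16$.

Call a cell *good* if it is not the remainder and has sparsity at most $\phi(S)+\delta_j$. By Lemma 2.1(iii), the good cells weigh at least $M/2$. If there are at least $m$ of them, we have outcome (b).

Otherwise discard the good cells lighter than $M/(4m)$. This loses weight less than $M/4$, so the remaining good cells form a heavy family. Route its demand on shortest paths. The total demand is at most $M$, so the cost is at most $4\Delta M=64B$. □

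**Lemma 4.2.** *In expected polynomial time one can find outcome (a), outcome (b), or a distribution over heavy families such that $D=\mathbb E\,D_{\mathcal C}$ routes in $G[S]$ with congestion $T$.*

*Proof.* A *plan* is a heavy family together with a simple path in $G[S]$ for each pair with positive demand. There are finitely many plans, and each has a load vector $g$. Consider the linear system
$$\ell\ge0,\qquad\sum_ec_e\ell_e\le1,\qquad\sum_e\ell_eg_e\ge T\ \text{ for every plan}.$$
Run the ellipsoid method on it, with Lemma 4.1 as the separation oracle for the plan constraints. If the oracle ever produces (a) or (b), stop. Otherwise it always produces a violated constraint, because $64B<T$. We then obtain polynomially many plans for which the system is already infeasible.

So for every length function, one of these plans costs less than $T$. By the minimax theorem, some distribution over them has $\mathbb E\,g_e\le Tc_e$ on every edge. Linear programming finds this distribution. □

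## 5 From a Distribution to a Single Partition

A single family drawn from Lemma 4.2 may have very large congestion, since only the average is controlled. We therefore keep the routing of the average demand $D$, and approximate that demand by a short list of cliques.

### 5.1 Sampling

A *partial routing* for nonnegative functions $b_1,\dots,b_p$ is a flow on paths labeled by indices. It carries at most $K_{b_i}(x,y)$ units from $x$ to $y$ under label $i$. Its *shortfall* is the total demand left unrouted.

**Lemma 5.1.** *From the distribution in Lemma 4.2 one can obtain, in expected polynomial time, nonnegative functions $b_1,\dots,b_p$ supported on $S$ with*
$$\sum_ib_i\le\mu,\qquad W:=\sum_ib_i(V)\ge\gamma M,$$
*and a partial routing for them in $G[S]$ with congestion $T$ and shortfall at most $W/16$.*

*Proof.* Draw $N=2^{18}m$ independent heavy families, and let $\widehat D$ be the average of their demands. Every heavy family satisfies $D_{\mathcal C}(x,y)\le4m\,\mu(x)\mu(y)/M$. Therefore
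$$\operatorname{Var}\widehat D(x,y)\le\frac{4m}{MN}\,\mu(x)\mu(y)\,D(x,y).$$
Since $\sum_{x,y}D(x,y)\le M$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{x,y\in S}\big|\widehat D(x,y)-D(x,y)\big|\le\sqrt{\frac{4m}{MN}}\sum_{x,y\in S}\sqrt{\mu(x)\mu(y)D(x,y)}\le M\sqrt{\frac{4m}N}=\frac M{256}.$$
Resample until this error is at most $M/128$. Each trial succeeds with probability at least $1/2$.

For each member $C$ of each sampled family, create the function $b=\mu|_C/N$. There are at most $mN=2^{18}m^2\le2^{20}p$ such functions. Their sum is at most $\mu$, their total weight is at least $M/4$, and their cliques add up to $\widehat D$.

The demand $\min\{D,\widehat D\}$ routes with congestion $T$. Share its flow for each pair among the functions, in proportion to their demands for that pair. The total shortfall is at most $M/128$.

Discard every function $b$ whose own shortfall exceeds $b(V)/16$. This loses weight at most $M/8$, so weight at least $M/8$ remains. Keep the $p$ heaviest remaining functions, padding with zeros if necessary. They weigh at least $2^{-20}M/8=\gamma M$. □

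### 5.2 Trimming

The functions $b_i$ cover only part of the weight, and their cliques are only partly routed. One deletion procedure repairs both defects.

**Lemma 5.2.** *From the output of Lemma 5.1 one can find, in polynomial time, a $p$-anchored set $S'\subseteq S$ with $\phi(S')\le\phi(S)+1/(2T)$.*

*Proof.* Start with $S'=S$. Call a pair $(x,i)$ with $x\in S'$ *live* if the paths with label $i$ that start at $x$ and lie inside $S'$ carry at least $\frac34b_i(x)$ units. Put $a_i(x)=A\,b_i(x)$ for live pairs, and $a_i(x)=0$ otherwise. Let $a=\sum_ia_i$.

While some $U\subseteq S'$ satisfies
$$\mu(U)+c(U,V\setminus S')>a(U)+\Lambda\,c(U,S'\setminus U),\tag{3}$$
delete $U$ from $S'$ and update the live pairs. Such a set is nonempty and can be found by a minimum cut computation. When the procedure stops, (A2) holds. The following two claims finish the proof.

**Claim 5.3.** *The final set $S'$ is nonempty, and $\phi(S')\le\phi(S)+1/(2T)$.*

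*Proof.* At each deletion, *mark* the edges between $U$ and $S'\setminus U$. No edge is marked twice. Let $X$ be the total marked capacity.

An edge counted on the left of (3) either leaves $S$ or was marked earlier, and it is counted there at most once. Sum (3) over all deletions, with each $a(U)$ evaluated at its time of deletion:
$$\sum_Ua(U)+\Lambda X\le M+\partial(S)+X\le3M+X.$$
Hence
$$\sum_Ua(U)\le3M,\qquad X\le\frac{3M}{4AT}=\frac{\gamma M}{16T}.$$

Give each pair $(x,i)$ the weight $b_i(x)$. Examine it at the last moment when $x\in S'$, which is either just before its deletion or at the end of the procedure.

The pairs that are live when deleted weigh at most $3M/A=\gamma M/4\le W/4$.

If a pair is not live at that moment, more than a quarter of its demand is either unrouted or carried on paths that leave the current $S'$. Each such path stays in $S$, so it uses a marked edge. These pairs therefore weigh at most $4(W/16+TX)\le W/2$.

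It follows that pairs of weight at least $W/4$ are live at the end. Since $\sum_ib_i\le\mu$, we get $\mu(S')\ge\gamma M/4$. All edges between $S'$ and $S\setminus S'$ are marked, so Lemma 2.1(ii) gives
$$\phi(S')\le\phi(S)+\frac{2X}{\mu(S')}\le\phi(S)+\frac1{2T}.\qquad\square$$

**Claim 5.4.** *The final functions $a_i$ satisfy (A1).*

*Proof.* Fix $i$ with $a_i\ne0$. For $x$ with $a_i(x)>0$, let $b_i(x)f_x(z)$ be the flow with label $i$ from $x$ to $z$ on paths inside $S'$.

Each $f_x$ has total mass at least $3/4$, and each is bounded pointwise by the same probability vector $b_i/b_i(V)$. So $\min\{f_x,f_y\}$ has total mass at least $1/2$. Normalizing it gives a probability vector $\pi_{xy}$ with $\pi_{xy}\le2f_x$ and $\pi_{xy}\le2f_y$.

Send $K_{a_i}(x,y)$ through an intermediate vertex $z$ distributed as $\pi_{xy}$. Use the surviving paths from $x$ to $z$, and then the surviving paths from $y$ to $z$ in reverse. Over all choices of $y$, the amount placed on the paths from $x$ to $z$ is at most
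$$\sum_y\big(K_{a_i}(x,y)+K_{a_i}(y,x)\big)\cdot2f_x(z)=4A\,b_i(x)f_x(z).$$
This is $4A$ times what those paths carried before. Summing over the labels, the congestion is at most $4AT\le\Lambda$. □

This proves Lemma 5.2. □

*Proof of Lemma 3.5.* Apply Lemma 4.2. If it gives a distribution, apply Lemmas 5.1 and 5.2. The result is outcome (c), because $1/(2T)\le1/B\le\delta_j$. □

**Remark 5.5** (Bi-criteria). A few more clusters remove the dependence on $k$ for minor-free graphs. Let $k\ge2$, $0<\varepsilon\le1$ and $q=\lceil\varepsilon\log_2k\rceil$. Allow a core with $p$ sparse sets to be $2^qp$-anchored, and use the recurrence $t_{j+1}=t_j+\lfloor(t_j+q)/2\rfloor+1$. Then $m_j^2\le4\cdot2^qp_j$, so the same proof applies if Lemma 5.1 keeps $2^qp_j$ functions. Now $t_j+q$ grows by a factor of at least $3/2$ per step, so $J=O(\log(2/\varepsilon))$. We obtain at most $2k^{1+\varepsilon}$ clusters with value $\rho_{k+1}/O(\beta\log(2/\varepsilon))$.

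## 6 Matching Gaps and Integral Partitions

### 6.1 An $\Omega(\log n)$ Gap

**Proposition 6.1.** *For every $k\le n/2$ there is a graph with unit weights and capacities for which $\rho_{k+1}=\Omega(1)$ and $F_k=O(1/\log n)$.*

*Proof.* Take a bounded-degree expander on $n-k+1$ vertices and add $k-1$ isolated vertices. Among any $k+1$ disjoint sets, two lie inside the expander, and the smaller of the two has sparsity $\Omega(1)$.

In a fractional $k$-partition of positive value, each cluster lies within one of the $k$ components. So the expander is a single cluster. It has $O(n)$ edges and average distance $\Omega(\log n)$, which bounds the value by $O(1/\log n)$, as in [13]. □

### 6.2 Comparing Cuts Only

Define $F_k^{\mathrm{cut}}\ge F_k$ in the same way as $F_k$, but require only that the demand crossing each cut be at most the capacity of that cut.

**Proposition 6.2.** *Every graph has $F_k^{\mathrm{cut}}\ge\rho_{k+1}/O(\log(k+1))$. This order is best possible.*

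*Proof.* Assume $\rho_{k+1}>0$ and scale so that $\rho_{k+1}=4$. Put $d=\lceil\log_2(k+1)\rceil$ and $\eta=1/(2d)$.

Start from a tight set of sparsity at most $1$. Whenever a current set $S$ has a cut with $c(U,S\setminus U)<\eta\min\{\mu(U),\mu(S\setminus U)\}$, replace $S$ by a tight subset of each side. By Lemma 2.1, each level raises the sparsity by at most $2\eta$. Completing $d$ levels would give $k+1$ disjoint sparse sets. So we reach a tight set $S$ with $\phi(S)\le2$ and no such cut.

Remove $S$ and repeat, as long as a set of sparsity at most $1$ remains. The removed sets are sparse and disjoint, so there are at most $k$ of them.

On each removed set put $a=3\mu|_S$. Lemma 2.1(ii) gives (A2) with $\Lambda=1$. Add new edges inside $S$ that carry $K_a$ directly. In the enlarged graph, Lemma 3.4 gives a fractional $k$-partition of value at least $1/4$. Across any cut $U$, the new edges in $S$ have capacity at most
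$$6\min\{\mu(U\cap S),\mu(S\setminus U)\}\le(6/\eta)\,c(U\cap S,S\setminus U).$$
So every cut has grown by a factor of at most $1+6/\eta$, which proves the bound.

For tightness, take the hypercube $\{0,1\}^{4d}$ with unit weights and capacities, and let $k=2^d-1$. One of any $k+1$ disjoint sets has at most $2^{3d}$ vertices. The edge-isoperimetric inequality $\partial(S)\ge|S|(4d-\log_2|S|)$ then gives $\rho_{k+1}\ge d$.

Given a fractional $k$-partition, draw $(x,i)$ with probability $\mu_i(x)/n$. The entropy of $x$ given $i$ is at least $3d$ bits, so some coordinate has conditional entropy at least $3/4$. Let $s$ be the conditional probability that this coordinate equals $1$. The binary entropy of $s$ is at most $2\sqrt{s(1-s)}$, so $\mathbb E[s(1-s)]\ge9/64$. The coordinate cut is therefore crossed by demand at least $9n/32$, and its capacity is $n/2$. Hence $F_k^{\mathrm{cut}}<2$. □

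### 6.3 Rounding to an Ordinary Partition

**Theorem 6.3.** *Suppose that $\mu\equiv1$, all capacities are at least $1$, and $\rho_{k+1}>0$. In expected polynomial time one can partition $V$ into $k$ nonempty sets whose normalized cliques route simultaneously with congestion*
$$O\!\left(\frac{\log n}{\min\{1,\rho_{k+1}\}}\right).$$

*Proof.* We use randomized rounding [19]. The routing of Lemma 3.4 supplies a unit flow $f_{v,i}$ from $v$ to the distribution $\sigma_i$ whenever $\mu_i(v)>0$. In the original capacities,
$$\sum_{v,i}\mu_i(v)f_{v,i}(e)\le Cc_e,\qquad C=O(\log n/\rho_{k+1}).$$
We may take all paths to be simple, so that $f_{v,i}(e)\le1$.

Assign each $v$ independently to part $i$ with probability $\mu_i(v)$, and use the corresponding unit flow. The load on $e$ is a sum of independent variables in $[0,1]$ with mean at most $Cc_e$. By the Chernoff bound, it exceeds $6Cc_e+2\log_2n$ with probability at most $n^{-2}$. So all edges meet this bound with probability at least $1/2$.

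If fewer than $k$ parts are nonempty, split parts arbitrarily. All vertices of a part still send flow to a common distribution. As in Lemma 3.4, the cliques then route with twice this congestion. □

The minimum with $1$ is necessary. The star with $k$ leaves has $\rho_{k+1}=k$, but every partition into $k$ sets puts a leaf together with another vertex and has value at most $1$. This is why Theorem 3.1 allows a vertex to divide its weight.

## 7 An Application: Recovering Clusters from an Expansion Gap

Theorem 6.2 of [2] recovers a hidden partition when the internal spectral gaps exceed the external sparsity by a factor of order $k$. A flow embedding gives a counterpart that assumes only edge expansion and does not involve $k$.

**Theorem 7.1.** *There is an absolute constant $C$ such that the following holds. Let $k<n$, and let $P_1,\dots,P_k$ partition $V$, with $\phi(P_j)\le\varphi$ and*
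$$c(U,P_j\setminus U)\ge h\min\{\mu(U),\mu(P_j\setminus U)\}\qquad\text{for all }j\text{ and all }U\subseteq P_j .$$
*Suppose $\varepsilon=C\varphi\log n/h<1$. Given $G$ and $k$, one can find in expected polynomial time disjoint sets $S_1,\dots,S_k$ such that, after renumbering, $\mu(S_j\triangle P_j)\le2\varepsilon\,\mu(P_j)$ for every $j$.*

*Proof.* Among any $k+1$ disjoint sets, one contains at most half the weight of every $P_j$, and so has sparsity at least $h$. Thus $\rho_{k+1}\ge h$. Theorem 3.1 gives a fractional $k$-partition of value at least $h/(C\log n)$. Applying (1) to the cut around $P_j$ gives
$$\sum_i\min\{\mu_i(P_j),\mu_i(V\setminus P_j)\}\le\varepsilon\,\mu(P_j).\tag{4}$$

Some $\mu_i$ has more than half of its weight in $P_j$, since otherwise the left side equals $\mu(P_j)$. There are $k$ clusters and $k$ parts, so exactly one cluster does. Call it $\mu_j$. The left side of (4) is then $\big\|\mu_j-\mu|_{P_j}\big\|_1$.

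Put $S_j=\{v:\mu_j(v)>\mu(v)/2\}$. These sets are disjoint, and each $v\in S_j\triangle P_j$ contributes at least $\mu(v)/2$ to that norm. □

## 8 Conclusions

Up to the Leighton–Rao factor, $k+1$ disjoint sparse sets are the only obstruction to routing $k$ cliques. The proof depends on letting clusters share the edges of the graph, as the objective of [2] does.

One case remains unsettled. For graphs that exclude a fixed minor, we obtain a gap of $O(\log\log k)$ with $k$ clusters, and a constant gap with $O(k^{1+\varepsilon})$ clusters. We do not know whether the gap is constant with exactly $k$ clusters, even for planar graphs.
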